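# Learning from function values: The sharp sample complexity of kernel interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**: Given the eigenvalues $\lambda_j$ of a kernel, how many function values are needed to learn every function in the unit ball of its Hilbert space to squared $L_2$ error $\varepsilon$? The same number governs Nyström approximation in operator norm. Existing upper and lower bounds leave constant-factor gaps. We determine the leading term for every spectrum. Let $\kappa=\inf_t\sum_j t/(t+1/\lambda_j-1/\varepsilon)$, where $t$ keeps all denominators positive. We prove that $\lfloor\kappa\rfloor$ deterministically selected points suffice for every kernel with these eigenvalues, and that some such kernel requires $(1-o(1))\kappa$ points, uniformly over spectra as $\kappa\to\infty$. Three sharp constants follow. The optimal constant in the sampling inequality of Dolbeault, Krieg and Ullrich is $4$. Twice the degrees of freedom is always a sufficient number of Nyström landmarks, and the factor $2$ is optimal. For eigenvalues $j^{-2}$, function values are in the worst case $\pi$ times as costly as arbitrary linear measurements, and we compute this factor for every polynomial decay. The main theorems hold for general quadratic error criteria, including covariate shift and kernel quadrature.

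## 1. Introduction

A learner that chooses where to observe a function aims to use few observations. For kernel methods, the natural benchmark is the spectrum of the kernel, which determines what can be learned from arbitrary linear measurements. Function values are a restricted type of measurement. The cost of this restriction has been studied for more than two decades (Wasilkowski and Woźniakowski 2001; Novak and Woźniakowski 2012).

### 1.1 A practical example: Interpolation on the unit interval

Consider functions on $[0,1]$ that vanish at both endpoints and satisfy $\int (f')^2\le1$. They form the unit ball associated with the Brownian bridge kernel, whose eigenvalues are $\lambda_j=(\pi j)^{-2}$. Linear interpolation at $m$ equispaced interior points has worst-case squared $L_2$ error $\lambda_{m+1}$. No set of $m$ linear measurements does better.

This efficiency depends on the eigenfunctions. We will show that another kernel with the same eigenvalues requires asymptotically $\pi$ times as many points along a sequence of accuracies, and that no kernel is worse.

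### 1.2 Sampling numbers, eigenvalues and degrees of freedom

Let $K$ be a kernel with a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$, and let $\rho$ be a measure with $\int K(x,x)\,\mathrm d\rho<\infty$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of its integral operator. For a finite set of points $S$, define

$$e(S)^2:=\sup\Big\{\int f^2\,\mathrm d\rho:\ \|f\|_{\mathcal H}\le1,\ f=0\text{ on }S\Big\} \tag{1.1}$$

This is the worst-case squared error of kernel interpolation at $S$. It also equals the operator norm of the Nyström residual with landmarks $S$. The sampling numbers and the sample complexity are

$$g_m:=\inf_{|S|\le m}e(S),\qquad m(\varepsilon):=\min\{|S|:e(S)^2\le\varepsilon\} \tag{1.2}$$

We use three summaries of the spectrum:

$$n(\varepsilon):=\#\{j:\lambda_j>\varepsilon\},\qquad d(\mu):=\sum_j\frac{\lambda_j}{\lambda_j+\mu},\qquad T_n:=\sum_{j>n}\lambda_j \tag{1.3}$$

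The first is the number of arbitrary linear measurements needed for squared error $\varepsilon$. The second is the degrees of freedom, or effective dimension. Dolbeault et al. (2023) proved that there is a universal constant $c$ with

$$g_{cn}\le\sqrt{T_n/n}\quad\text{for all }n\ge1 \tag{1.4}$$

### 1.3 Problem formulation and contributions

For a given spectrum, let $m^*(\varepsilon)$ be the largest value of $m(\varepsilon)$ over all pairs $(K,\rho)$ with that spectrum. It is the best guarantee that can be stated in terms of eigenvalues. Our aim is to determine $m^*(\varepsilon)$ with its leading constant. Our contributions are the following:

(i) In Sections 4.1–4.3, we define a number $\kappa$ by a one-dimensional minimization and prove that $(1-o(1))\kappa\le m^*(\varepsilon)\le\kappa$. The $o(1)$ term depends on $\kappa$ alone. The result holds for general quadratic error criteria.

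(ii) In Section 5.1, we prove that $g_m\le\sqrt{T_n}/(\sqrt{m+1}-\sqrt n)$ and that this is asymptotically sharp at every oversampling ratio. In particular, the optimal constant in eq. (1.4) is $c=4$.

(iii) In Section 5.2, we compute the limit of $m^*(\varepsilon)/n(\varepsilon)$ for regularly varying spectra and characterize when it equals $1$.

(iv) In Section 6, we obtain sharp constants for Nyström approximation, spectral-norm column selection and kernel quadrature.

### 1.4 Manuscript structure

Section 2 reviews earlier work and Section 3 collects definitions and cited results. Sections 4–6 state our results, Section 7 discusses their scope and Section 8 concludes. Appendix A fixes notation and Appendix B contains the proofs.

## 2. Literature review

The problem has been studied in machine learning and matrix approximation (Section 2.1) and in approximation theory (Section 2.2).

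### 2.1 Machine learning and matrix approximation literature

Ridge leverage score sampling attains $e(S)^2\le\varepsilon$ with $O(d(\varepsilon)\log d(\varepsilon))$ points (Alaoui and Mahoney 2015; Bach 2017; Musco and Musco 2017). For matrices, deterministic sparsification removes the logarithm at the cost of a constant factor (Cohen et al. 2016).

Volume sampling controls the trace of the residual (Guruswami and Sinop 2012) and the expected error for each fixed function (Belhadji et al. 2020). Guarantees for active least squares also concern a fixed response (Dereziński and Warmuth 2017; Chen and Price 2019; Epperly 2025). Eq. (1.1) instead requires one set of points to serve all functions at once.

Our upper bound uses the barrier method of Batson et al. (2012), in the one-sided form developed for restricted invertibility (Spielman and Srivastava 2012; Marcus et al. 2022). Ravichandran (2020) controls principal submatrices by roots of derivatives of the characteristic polynomial, and Cai et al. (2024) apply interlacing polynomials to spectral-norm column selection. For a finite invertible Gram matrix, our upper bound for eq. (1.1) can also be derived by applying these root bounds and barrier estimates to its inverse. We give a direct argument that covers infinite dimensions and general error criteria. The main new ingredient of this manuscript is the matching lower bound for every spectrum.

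That lower bound passes through the spectral rounding problem of experimental design (Allen-Zhu et al. 2021). Nikolov et al. (2019) prove lower bounds of the correct order for that problem, whereas we need its exact asymptotic threshold.

### 2.2 Approximation theory literature

Without summable eigenvalues, function values can be much weaker than linear measurements (Hinrichs et al. 2008). With summable eigenvalues, Krieg and Ullrich (2021) showed that the polynomial rates agree. Nagel et al. (2022) reduced the remaining logarithmic loss, and Dolbeault et al. (2023) removed it. Both used the solution of the Kadison-Singer problem.

Later work gave constructive methods with smaller constants and less oversampling (Bartel et al. 2023; Chkifa and Dolbeault 2024; Chkifa et al. 2026). Lower bounds of Hinrichs et al. (2022) and Krieg and Vybíral (2023) match eq. (1.4) up to constants. To our knowledge, neither the optimal constant in eq. (1.4) nor the leading term of $m^*(\varepsilon)$ for general spectra has been determined.

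## 3. Theoretical background

Sections 3.1 and 3.2 define a setting that contains that of Section 1.2. Section 3.3 states the two results from random matrix theory that we use.

### 3.1 Sampling models and target operators

Let $\mathcal H$ be a real separable Hilbert space.

**Definition 1**: A sampling model is a measure space $(\mathcal X,\rho)$ with a measurable map $\phi:\mathcal X\to\mathcal H$ such that $\int\|\phi\|^2\mathrm d\rho<\infty$. The value of $f\in\mathcal H$ at $x$ is $f(x):=\langle f,\phi(x)\rangle$. The covariance of the model is the trace-class operator $C:=\int\phi\otimes\phi\,\mathrm d\rho$.■

An RKHS gives a sampling model through $\phi(x)=K(\cdot,x)$, and the positive eigenvalues of $C$ are then the $\lambda_j$. Conversely, if $C$ is injective, $\mathcal H$ is the RKHS of the kernel $\langle\phi(x),\phi(x')\rangle$.

A target operator is a bounded operator $A\succeq0$. The squared error of an estimate $\hat f$ is $\langle f-\hat f,A(f-\hat f)\rangle$. The choice $A=C$ gives the $L_2(\rho)$ error. Under covariate shift, $A$ is the covariance of $\phi$ under the test distribution. Quadrature corresponds to an operator $A$ of rank one.

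### 3.2 Sample complexity

**Definition 2**: Let $V_S:=\{f\in\mathcal H:f=0\text{ on }S\}$ and

$$e(S)^2:=\sup\{\langle f,Af\rangle:f\in V_S,\ \|f\|\le1\} \tag{3.1}$$

The sample complexity $m(\varepsilon)$ is the least $|S|$ with $e(S)^2\le\varepsilon$.■

The minimum-norm interpolant attains error $e(S)$ on the unit ball, because its residual is the projection of $f$ onto $V_S$. No deterministic algorithm needs fewer than $m(\varepsilon)$ values, even if it is adaptive. Indeed, if it queries $S$ on the zero function, it cannot distinguish $f$ from $-f$ for $f\in V_S$.

With $Q:=I-A/\varepsilon$, Definition 2 gives

$$e(S)^2\le\varepsilon\iff\langle f,Qf\rangle\ge0\ \text{ for all }f\in V_S \tag{3.2}$$

### 3.3 Random orthogonal matrices

Let $U$ consist of the first $n<N$ columns of a Haar-distributed matrix in $\mathrm{SO}(N)$, and let $U_k$ consist of the first $k$ rows of $U$.

**Theorem 1** (Wachter 1980; see also Collins 2005): Let $N\to\infty$, $n/N\to r$ and $k/N\to p$, where $0<r<p<1$. Define

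$$x_\pm:=\big(\sqrt{p(1-r)}\pm\sqrt{r(1-p)}\big)^2 \tag{3.3}$$

The empirical eigenvalue distribution of $U_k^{\mathrm T}U_k$ converges weakly in probability. The limit has density $\sqrt{(x_+-x)(x-x_-)}/(2\pi r x(1-x))$ on $[x_-,x_+]$ and an atom of mass $\max(p+r-1,0)/r$ at $1$.■

**Theorem 2** (Meckes 2019, Theorem 5.17): There is a constant $c_0>0$ with the following property. If $N\ge3$ and $F:\mathrm{SO}(N)\to\mathbb R$ is $L$-Lipschitz in the Frobenius norm, then under Haar measure

$$P(F\ge\mathbb EF+s)\le\exp(-c_0Ns^2/L^2),\qquad s>0 \tag{3.4}$$

■

## 4. The sample complexity of learning from function values

Section 4.1 defines $\kappa$. Sections 4.2 and 4.3 state the upper and lower bounds, and Section 4.4 explains how the hard models are built.

### 4.1 The critical number of samples

Call $t>0$ admissible if $Q+tC$ is coercive. Define

$$h(t):=t\operatorname{tr}\big(C(Q+tC)^{-1}\big),\qquad\kappa:=\inf\{h(t):t\text{ admissible}\} \tag{4.1}$$

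These quantities depend on the sampling model only through $C$. For $A=C$ and $\varepsilon<\lambda_1$,

$$\kappa=\inf_{t>1/\varepsilon-1/\lambda_1}\ \sum_j\frac{t}{t+1/\lambda_j-1/\varepsilon} \tag{4.2}$$

The sum is a convex function of $1/t$. Moreover, for $A=C$ and all $\varepsilon,\mu>0$,

$$h(1/\varepsilon+1/\mu)=(1+\mu/\varepsilon)\,d(\mu) \tag{4.3}$$

### 4.2 A deterministic selection rule

**Theorem 3**: In every sampling model with covariance $C$, if $t$ is admissible and $m$ is an integer with $m+1>h(t)$, then $m(\varepsilon)\le m$. In particular, $m(\varepsilon)\le\lfloor\kappa\rfloor$.■

The points are selected one at a time, starting from $S=\emptyset$. At step $i=1,\dots,m$:

(i) Let $R$ be the inverse on $V_S$ of $Q+t\,(1-i/(m+1))\,C$ (see Appendix A).

(ii) If $\operatorname{tr}(CR)>0$, add to $S$ any point $x$ with $\langle\phi(x),R\phi(x)\rangle>0$ and

$$\frac{\langle R\phi(x),CR\phi(x)\rangle}{\langle\phi(x),R\phi(x)\rangle}\ \ge\ \frac{\operatorname{tr}(CRCR)}{\operatorname{tr}(CR)} \tag{4.4}$$

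Proof B.1 shows that the inverse and the point always exist. For a finite model, the rule uses polynomially many arithmetic operations.

### 4.3 A matching lower bound

**Theorem 4**: For every $\delta>0$ there is a $\kappa_0$, depending only on $\delta$, with the following property. Let $C\succeq0$ be of trace class, let $A\succeq0$ be bounded, let $0<\varepsilon<\|A\|$, and suppose that $\kappa_0\le\kappa<\infty$. Then there is a sampling model with covariance $C$ in which

$$m(\varepsilon)\ge(1-\delta)\kappa \tag{4.5}$$

In this model, $\rho$ is a probability measure on a countable set and $\|\phi(x)\|$ is constant.■

Taking $A=C=\operatorname{diag}(\lambda_j)$, Theorems 3 and 4 answer the question of Section 1.3:

$$(1-o(1))\,\kappa\le m^*(\varepsilon)\le\kappa\quad\text{as }\kappa\to\infty,\text{ uniformly over spectra and }\varepsilon<\lambda_1 \tag{4.6}$$

Proof B.5 reduces Theorem 4 to a statement about matrices. For a symmetric matrix $M$, let $\operatorname{del}(M)$ be the least number of indices whose deletion leaves a positive semidefinite principal submatrix. For a finite list $q$ of real numbers, let

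$$W(q):=\max\{\operatorname{del}(O\operatorname{diag}(q)O^{\mathrm T}):O\text{ orthogonal}\} \tag{4.7}$$

For a countable list, $W(q)$ is the supremum over its finite sublists. Three properties are immediate. Positive scaling of $q$ leaves $W$ unchanged. Raising entries cannot increase $W$. Finally, $W$ is superadditive over disjoint sublists, by taking block-diagonal matrices.

**Proposition 1**: Let $q$ be a finite or countable list with a negative minimum $-\gamma$ and $\sum_j1/(1+|q_j|)<\infty$. Let $\kappa(q):=\inf_{t>\gamma}\sum_jt/(t+q_j)$. Then $W(q)\ge(1-o(1))\kappa(q)$ as $\kappa(q)\to\infty$, uniformly over such lists.■

### 4.4 Explaining the hard models

Two lemmas underlie Proposition 1. The first turns a rounding problem into a matrix with controlled eigenvalues (Proof B.2).

**Lemma 1**: Let $\gamma,v_1,\dots,v_L>0$ and let $y_1,\dots,y_L$ span $\mathbb R^n$. Let $q$ consist of $n$ copies of $-\gamma$ and the $L-n$ smallest $v_l$. Then

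$$W(q)\ge\min\Big\{|S|:\ \sum_{l\in S}y_ly_l^{\mathrm T}\succeq\sum_{l=1}^L\frac{\gamma}{\gamma+v_l}\,y_ly_l^{\mathrm T}\Big\} \tag{4.8}$$

■

The case $n=1$, $y_l=1$ shows that a single negative eigenvalue can force many deletions:

$$W(-\gamma,v_1,\dots,v_L)\ge\sum_{l=1}^L\frac{\gamma}{\gamma+v_l} \tag{4.9}$$

The second lemma supplies hard rounding problems in high dimension (Proof B.3).

**Lemma 2**: Let $r,x>0$ with $r+x<1$, and let

$$p<p^*(r,x):=\big(\sqrt{x(1-r)}+\sqrt{r(1-x)}\big)^2 \tag{4.10}$$

If $N\to\infty$ and $n/N\to r$, then eventually there are $u_1,\dots,u_N\in\mathbb R^n$ with $\sum_iu_iu_i^{\mathrm T}=I$ for which no nonnegative integers $w_i$ with $\sum_iw_i\le pN$ satisfy $\sum_iw_iu_iu_i^{\mathrm T}\succeq xI$.■

At an interior minimizer $t$ of $\sum_jt/(t+q_j)$, the negative and positive entries make equal and opposite contributions to the derivative. Proof B.4 splits the list into groups that each retain this balance, and Lemmas 1 and 2 show that each group forces its full share of the sum. Repeated use of a vector is allowed in Lemma 2. This lets arbitrarily many tiny kernel eigenvalues share one vector, which makes the bound uniform over spectra.

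## 5. Sharp constants for kernel interpolation

Throughout this section, $A=C$.

### 5.1 The optimal tail inequality

**Corollary 1**: For every pair $(K,\rho)$ as in Section 1.2 and all integers $m\ge n\ge0$,

$$g_m\le\frac{\sqrt{T_n}}{\sqrt{m+1}-\sqrt n} \tag{5.1}$$

For every real $c>1$, with the supremum taken over pairs with $T_n>0$,

$$\lim_{n\to\infty}\ \sup_{(K,\rho)}\ \frac{g_{\lfloor cn\rfloor}}{\sqrt{T_n/n}}=\frac1{\sqrt c-1} \tag{5.2}$$

■

See Proof B.6. Eq. (5.1) gives $g_{4n-1}\le\sqrt{T_n/n}$, while eq. (5.2) shows that eq. (1.4) fails for every $c<4$.

### 5.2 Function values versus arbitrary linear measurements

Fix an infinite summable spectrum and consider the condition

$$\lim_{\varepsilon\to0}n(x\varepsilon)/n(\varepsilon)=x^{-\alpha}\quad\text{for all }x>0 \tag{5.3}$$

It holds with $\alpha=1/\beta$ if $\lambda_j\sim j^{-\beta}(\log j)^b$, and with $\alpha=0$ if $\log(1/\lambda_j)\sim aj^b$ for some $a,b>0$. Define $\Lambda_0:=1$ and

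$$\Lambda_\alpha:=\frac{\pi\alpha}{\sin(\pi\alpha)}\cdot\frac1{\alpha^\alpha(1-\alpha)^{1-\alpha}},\qquad0<\alpha<1 \tag{5.4}$$

**Corollary 2**:

(i) If eq. (5.3) holds with $\alpha\in[0,1)$, then $m^*(\varepsilon)/n(\varepsilon)\to\Lambda_\alpha$ as $\varepsilon\to0$. Moreover, a single pair $(K,\rho)$ with this spectrum has $\limsup_{\varepsilon\to0}m(\varepsilon)/n(\varepsilon)=\Lambda_\alpha$.

(ii) We have $m^*(\varepsilon)/n(\varepsilon)\to1$ if and only if eq. (5.3) holds with $\alpha=0$.■

See Proof B.7. Table 1 lists some values.

Table 1. Worst-case asymptotic number of function values per arbitrary linear measurement, for $\lambda_j\sim j^{-\beta}$.

| $\beta$ | $3/2$ | $2$ | $3$ | $4$ | $6$ |
|---|---|---|---|---|---|
| $\Lambda_{1/\beta}$ | $4.57$ | $\pi$ | $2.29$ | $1.95$ | $1.64$ |

## 6. Applications

### 6.1 Nyström approximation and column subset selection

Let $M$ be a real matrix, and let $G=M^{\mathrm T}M$ have positive eigenvalues $\lambda_j$. The columns of $M$, with counting measure, form a sampling model. If $P_S$ projects onto the span of the columns in $S$, then for $A=C$,

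$$e(S)^2=\|M-P_SM\|^2=\|G-G_{\cdot,S}G_{S,S}^{+}G_{S,\cdot}\| \tag{6.1}$$

**Corollary 3**: Every positive semidefinite matrix has a Nyström approximation with at most $2d(\varepsilon)$ landmarks and operator-norm error at most $\varepsilon$. For $m\ge n$, every matrix $M$ has a set $S$ of at most $m$ columns with

$$\|M-P_SM\|\le\frac{\|M-M_n\|_{\mathrm F}}{\sqrt{m+1}-\sqrt n} \tag{6.2}$$

where $M_n$ is a best approximation of rank at most $n$. The factor $2$ cannot be reduced, and eq. (6.2) is asymptotically sharp for every fixed ratio $m/n>1$.■

See Proof B.8.

### 6.2 Kernel quadrature

Let $\rho$ be a probability measure and let $\langle f,Af\rangle=(\int f\,\mathrm d\rho)^2$. Then $m(\varepsilon)$ is the least number of nodes of a weighted quadrature rule with worst-case squared error at most $\varepsilon$.

**Corollary 4**: For every spectrum and $\varepsilon<\lambda_1$, the maximum of the quadrature complexity over pairs $(K,\rho)$ with that spectrum satisfies

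$$(1-\varepsilon/\lambda_1)\,(d(\varepsilon)-1)\ \le\ \max_{(K,\rho)}m(\varepsilon)\ \le\ d(\varepsilon)+2\sqrt{d(\varepsilon)} \tag{6.3}$$

■

See Proof B.9. For a fixed infinite spectrum, the degrees of freedom used by Bach (2017) are therefore the worst-case number of nodes, with leading constant $1$. Upper bounds for quadrature are also available from volume sampling (Belhadji et al. 2020).

## 7. Discussion

### 7.1 Scope of the results

The lower bounds are worst-case statements over eigenfunctions. A particular kernel can be easier, as in Section 1.1. They apply to deterministic algorithms and to random designs that must serve the whole unit ball at once. They do not apply to randomized algorithms judged by their expected error on each fixed function. Observations are noise-free throughout.

The restriction to real scalars is inessential. Proof B.1 applies to complex spaces, and complexifying a real model does not change $e(S)$.

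### 7.2 Remaining questions

Our proof gives no rate for the $o(1)$ term in eq. (4.6). In addition, the selected points depend on $\varepsilon$. We do not know whether every kernel admits one nested sequence of points that meets the bound $(1+o(1))\kappa$ at all accuracies.

## 8. Conclusions

The worst-case number of function values needed for kernel interpolation is, to leading order, the explicit spectral quantity $\kappa$. A deterministic rule never needs more points, and for every spectrum some kernel needs asymptotically as many. This determines the optimal constants in the tail inequality for sampling numbers, in Nyström approximation and in kernel quadrature.

## Appendix A Operator and matrix notation

We write $u\otimes u$ for the operator $f\mapsto\langle u,f\rangle u$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$, and $G^+$ is the pseudoinverse. The empty matrix counts as positive semidefinite.

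A bounded self-adjoint operator $M$ is coercive on a closed subspace $V$ if $\langle f,Mf\rangle\ge a\|f\|^2$ on $V$ for some $a>0$. Its inverse on $V$ is the inverse of its compression to $V$, extended by zero on $V^\perp$. This is the unique self-adjoint operator $R$ with range in $V$ such that $RMf=f$ for all $f\in V$.

## Appendix B Proofs

**Proof B.1** (Theorem 3):

Let $\theta=t/(m+1)$ and $t_i=t-i\theta$. We construct sets $S_i$ with $|S_i|\le i$, for $i=0,\dots,m$, such that $Q+t_iC$ is coercive on $V_i:=V_{S_i}$ and its inverse $R_i$ on $V_i$ satisfies

$$\theta\operatorname{tr}(CR_i)<1 \tag{B.1}$$

For $i=0$, this is the assumption $h(t)<m+1$.

**Lowering the parameter.** Suppose that eq. (B.1) holds at step $i$. Let $B=R_i^{1/2}CR_i^{1/2}$ have eigenvalues $b_j\ge0$, so that $\theta\sum_jb_j<1$. On $V_i$, the compression of $Q+t_{i+1}C$ equals $R_i^{-1/2}(I-\theta B)R_i^{-1/2}$. It is therefore coercive, with inverse $R=R_i^{1/2}(I-\theta B)^{-1}R_i^{1/2}$. With $c_j=b_j/(1-\theta b_j)$, define

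$$\sigma_1:=\operatorname{tr}(CR)=\sum_jc_j,\qquad\sigma_2:=\operatorname{tr}(CRCR)=\sum_jc_j^2 \tag{B.2}$$

If $\sigma_1=0$, take $S_{i+1}=S_i$, and eq. (B.1) holds at step $i+1$.

**Adding a point.** Otherwise, let $u(x)=\langle\phi(x),R\phi(x)\rangle$ and $v(x)=\langle R\phi(x),CR\phi(x)\rangle$. Then $\int u\,\mathrm d\rho=\sigma_1$ and $\int v\,\mathrm d\rho=\sigma_2$, and $v$ vanishes wherever $u$ does. The mean of $v/u$ under the probability measure $u\,\mathrm d\rho/\sigma_1$ is thus $\sigma_2/\sigma_1$. Hence some $x$ with $u(x)>0$ satisfies eq. (4.4).

Set $S_{i+1}=S_i\cup\{x\}$. The operator

$$R_{i+1}=R-\frac{(R\phi(x))\otimes(R\phi(x))}{u(x)} \tag{B.3}$$

is self-adjoint, has range in $V_i$ and annihilates $\phi(x)$. Its range therefore lies in $V_{i+1}$. For $f\in V_{i+1}$, we have $R_{i+1}(Q+t_{i+1}C)f=f-f(x)R\phi(x)/u(x)=f$. So $R_{i+1}$ is the required inverse, and

$$\operatorname{tr}(CR_{i+1})=\sigma_1-v(x)/u(x)\le\sigma_1-\sigma_2/\sigma_1 \tag{B.4}$$

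Since $b_j=c_j/(1+\theta c_j)$, the Cauchy-Schwarz inequality gives

$$\sigma_1^2\le\Big(\sum_jb_j\Big)\Big(\sum_jc_j(1+\theta c_j)\Big)<\sigma_1/\theta+\sigma_2 \tag{B.5}$$

Eqs. (B.4) and (B.5) imply eq. (B.1) at step $i+1$.

After step $m$, we lower the parameter once more. Since $t_{m+1}=0$, the operator $Q$ is coercive on $V_m$. By eq. (3.2), $e(S_m)^2\le\varepsilon$. Finally, if $\kappa<\infty$, some admissible $t$ has $h(t)<\lfloor\kappa\rfloor+1$.■

**Proof B.2** (Lemma 1):

Let $D=\operatorname{diag}(v_l)$ and let $Y$ have rows $y_l^{\mathrm T}$. Define

$$Z=(D+\gamma I)^{-1/2}D^{1/2}Y,\qquad B=Z^{\mathrm T}Z,\qquad M=D-D^{1/2}YB^{-1}Y^{\mathrm T}D^{1/2} \tag{B.6}$$

The matrix $B$ is invertible because the $y_l$ span $\mathbb R^n$. Since $ZB^{-1}Z^{\mathrm T}$ is an orthogonal projection,

$$M+\gamma I=(D+\gamma I)^{1/2}(I-ZB^{-1}Z^{\mathrm T})(D+\gamma I)^{1/2}\succeq0 \tag{B.7}$$

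Also, $D-M$ has rank $n$, so the $(n+j)$-th smallest eigenvalue of $M$ is at least the $j$-th smallest $v_l$. The ordered eigenvalues of $M$ therefore dominate the ordered entries of $q$. Hence $W(q)\ge\operatorname{del}(M)$.

Let $T$ be the complement of $S$. The principal submatrix of $M$ on $T$ is congruent to $I-Y_TB^{-1}Y_T^{\mathrm T}$. It is positive semidefinite if and only if

$$\sum_{l\in T}y_ly_l^{\mathrm T}\preceq B=\sum_{l=1}^L\Big(1-\frac{\gamma}{\gamma+v_l}\Big)y_ly_l^{\mathrm T} \tag{B.8}$$

This is the condition in eq. (4.8).■

**Proof B.3** (Lemma 2):

Write $r=\sin^2a$ and $x=\sin^2b$, with $a,b>0$ and $a+b<\pi/2$. Then $p^*=\sin^2(a+b)$. Increasing $p$ if necessary, we may assume that $p=\sin^2c$ with $a<c<a+b$. The lower edge in eq. (3.3) is then $x_-=\sin^2(c-a)<x$. Fix $x_-<x'<x''<x$ and let $k=\lfloor pN\rfloor$.

Let $U$ be as in Section 3.3, with rows $u_i^{\mathrm T}$. By Theorem 1, there is a $\zeta>0$ such that, with probability tending to $1$, the $\ell=\lceil\zeta N\rceil$ smallest eigenvalues of $U_k^{\mathrm T}U_k$ are below $x'$. For $w\ge0$, let $F(w,U)$ be the sum of the $\ell$ smallest eigenvalues of $U^{\mathrm T}\operatorname{diag}(w)U$. Equivalently,

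$$F(w,U)=\min\{\|\operatorname{diag}(w)^{1/2}UZ\|_{\mathrm F}^2:\ Z\in\mathbb R^{n\times\ell},\ Z^{\mathrm T}Z=I\} \tag{B.9}$$

**Expectation.** We claim that, uniformly over nonnegative integer vectors $w$ with sum at most $k$,

$$\mathbb EF(w,U)\le(x'+o(1))\,\ell \tag{B.10}$$

For the indicator of the first $k$ rows, this follows from the choice of $\ell$ and $U_k^{\mathrm T}U_k\preceq I$. By eq. (B.9), $\mathbb EF(w,U)$ is concave and nondecreasing in $w$. It is also symmetric, because the rows of $U$ are exchangeable. So eq. (B.10) holds for all zero-one vectors with at most $k$ ones.

If $w_i\ge2$, then some $w_j=0$, since $k\le N$. Moving one unit from $i$ to $j$ gives a convex combination of $w$ and a permutation of $w$, so it does not decrease the expectation. Repeating this step leads to a zero-one vector and proves the claim.

**Concentration.** Suppose also that $\max_iw_i\le\sqrt N$. By eq. (B.9), $\sqrt{F(w,\cdot)}$ is $N^{1/4}$-Lipschitz. Theorem 2, Jensen's inequality and eq. (B.10) give

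$$P(F(w,U)\ge x''\ell)\le\exp(-c_1N^{3/2}) \tag{B.11}$$

for large $N$, with $c_1>0$ independent of $w$. There are at most $\binom{N+k}{k}\le4^N$ such vectors $w$. We can therefore fix a $U$ with $F(w,U)<x''\ell$ for all of them.

**Large weights.** Now let $w$ be any nonnegative integer vector with sum at most $k$, and suppose that $U^{\mathrm T}\operatorname{diag}(w)U\succeq xI$. Obtain $w'$ by setting the entries above $\sqrt N$ to zero. This changes the matrix by rank at most $\sqrt N$. At most $\sqrt N$ eigenvalues of the new matrix are below $x$, and all are nonnegative. Thus $F(w',U)\ge(\ell-\sqrt N)x>x''\ell$ for large $N$, a contradiction.■

**Proof B.4** (Proposition 1):

**Step 1: Balanced groups.** Call a finite list of positive numbers $v_l$ a $v$-bundle if

$$\sum_l\frac{\gamma}{\gamma+v_l}\ge\frac{\gamma}{\gamma+v}\quad\text{for all }\gamma\in(0,1] \tag{B.12}$$

The single entry $v$ is a $v$-bundle. Fix $\gamma\in(0,1]$, $v>0$ and $t>\gamma$. Let $N\to\infty$ with

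$$\frac n{N-n}\to\frac{(t-\gamma)^2/\gamma}{(t+v)^2/v} \tag{B.13}$$

We claim that any list consisting of $n$ copies of $-\gamma$ and $N$ $v$-bundles satisfies

$$W\ge n\,\frac t{t-\gamma}+(N-n)\,\frac t{t+v}-o(N) \tag{B.14}$$

and that, if the bundles are single entries $v$, then $N-n$ of them suffice.

Let $x=\gamma/(\gamma+v)$ and $r=\lim n/N$. Eq. (B.13) gives

$$r=\frac{v(t-\gamma)^2}{(\gamma+v)(t^2+\gamma v)},\qquad1-r=\frac{\gamma(t+v)^2}{(\gamma+v)(t^2+\gamma v)} \tag{B.15}$$

Thus $r<v/(\gamma+v)=1-x$, and substitution into eq. (4.10) gives

$$p^*(r,x)=\frac{t^2}{t^2+\gamma v}=r\,\frac t{t-\gamma}+(1-r)\,\frac t{t+v} \tag{B.16}$$

Fix $p<p^*$ and take the vectors $u_i$ of Lemma 2. Apply Lemma 1, assigning the vector $u_i$ to every entry of the $i$-th bundle. By eq. (B.12), any set $S$ in eq. (4.8) satisfies $\sum_iw_iu_iu_i^{\mathrm T}\succeq xI$, where $w_i$ counts its elements in bundle $i$. Hence $|S|>pN$ for large $N$. Letting $p\uparrow p^*$ proves eq. (B.14). For single entries, the list in Lemma 1 contains only $N-n$ copies of $v$, which proves the second part of the claim.

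**Step 2: Reduction to finitely many types.** Take any sequence of lists with $\kappa=\kappa(q)\to\infty$, and fix $\delta\in(0,1/2)$. It suffices to find a subsequence along which

$$\liminf W(q)/\kappa\ge(1-\delta)(1-2\delta)/(1+\delta)^2 \tag{B.17}$$

Below, $O(\cdot)$ and $o(\cdot)$ refer to this sequence, with $\delta$ fixed. Both $W$ and $\kappa$ are scale invariant, so we assume that $\min q=-1$. For $t>1$, we have $t/(t+q_j)\ge1/(1+\max(q_j,0))$. Therefore

$$\sum_j\frac1{1+\max(q_j,0)}\le\kappa \tag{B.18}$$

In particular, there are at most $\kappa$ negative entries.

Let $\mathcal I=[1+\delta,1/\delta]$. We modify the list while tracking, for $t\in\mathcal I$, the sum $\sum_jt/(t+q_j)$, which is initially at least $\kappa$.

(i) Set aside one entry $-1$. Its contribution to the sum is $O(1)$.

(ii) Raise each other entry $q_j\le\delta^{-3}$ to the nearest point of $\delta^2(\mathbb Z+1/2)$ at or above it. Since $t+q_j\ge\delta$, its contribution shrinks by a factor of at most $1+\delta$. Each raised entry is an *item*, whose type is its new, nonzero value.

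(iii) Pack the entries above $\delta^{-3}$ consecutively into finite groups, each with $\sum1/(1+q_j)\in[\delta^2,\delta^2+\delta^3]$. Discard the remainder, whose contribution is at most $\delta$. Each group is a $\delta^{-2}$-bundle, because the left side of eq. (B.12) is at least $\gamma\delta^2$. Its contribution is at most

$$t\delta^2(1+\delta)\le\min\Big\{2\delta,\ (1+\delta)^2\frac t{t+\delta^{-2}}\Big\} \tag{B.19}$$

(iv) Reserve $\lceil\kappa\rceil$ of these bundles as spares, or all of them if there are fewer. They contribute at most $2\delta(\kappa+1)$. Each remaining bundle is an item of one additional type, with value $\delta^{-2}$.

The set of types is finite and depends only on $\delta$. By eq. (B.18), there are $O(\kappa)$ items. Pass to a subsequence along which type $i$, with value $v_i$, has $(\pi_i+o(1))\kappa$ items. The estimates above give

$$H(t):=\sum_i\pi_i\frac t{t+v_i}\ge\frac{1-2\delta}{(1+\delta)^2},\qquad t\in\mathcal I \tag{B.20}$$

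**Step 3: Pairing the types.** Let $t$ minimize $H$ on $\mathcal I$. Put $\omega_i=\pi_i|v_i|/(t+v_i)^2$, and let $\Omega_-$ and $\Omega_+$ be the sums of $\omega_i$ over negative and positive types. Then $H'(t)=\Omega_+-\Omega_-$. For $v_i<0<v_j$, let

$$\omega_{ij}=\omega_i\omega_j/\max(\Omega_-,\Omega_+) \tag{B.21}$$

For each pair with $\omega_{ij}>0$, form a group with $n$ items of type $i$ and $N-n$ items of type $j$, where

$$n=(1-o(1))\,\kappa\omega_{ij}\frac{(t+v_i)^2}{|v_i|},\qquad N-n=(1-o(1))\,\kappa\omega_{ij}\frac{(t+v_j)^2}{v_j} \tag{B.22}$$

The groups can be chosen disjoint, because $\sum_j\omega_{ij}\le\omega_i$ and $\sum_i\omega_{ij}\le\omega_j$. If $j$ is the bundle type, add $n$ spare bundles to the group. In that case $\pi_j>0$, so all $\lceil\kappa\rceil$ spares exist. They suffice because there are at most $\kappa$ negative items.

Each group satisfies eq. (B.13) with $\gamma=-v_i$. By eq. (B.14), its value of $W$ is at least the sum of $t/(t+v)$ over its items, less $o(\kappa)$.

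**Step 4: The unpaired items.** There are three cases.

(i) If $\Omega_-=\Omega_+$, only $o(\kappa)$ items remain.

(ii) If $\Omega_->\Omega_+$, then $H'(t)<0$, so $t=1/\delta$. All but $o(\kappa)$ remaining items are negative. Each such item $v$, taken alone, has $W=1\ge(1-\delta)\,t/(t+v)$.

(iii) If $\Omega_+>\Omega_-$, then $H'(t)>0$, so $t=1+\delta$. All but $o(\kappa)$ remaining items are positive. Join these to the entry $-1$ that was set aside. By eqs. (4.9) and (B.12), this group has $W\ge\sum1/(1+v)\ge(1-\delta)\sum t/(t+v)$, where the sums run over its items.

In each case, monotonicity and superadditivity of $W$ give $W(q)\ge(1-\delta)\kappa H(t)-o(\kappa)$. Together with eq. (B.20), this proves eq. (B.17).■

**Proof B.5** (Theorem 4):

Fix an admissible $t_0$ and let $M_0=Q+t_0C$. Write

$$B:=M_0^{-1/2}CM_0^{-1/2}=\sum_jc_j\,\xi_j\otimes\xi_j \tag{B.23}$$

with orthonormal $\xi_j$ and summable $c_j>0$. Let $q_j=1/c_j-t_0$. Since $Q+tC=M_0^{1/2}(I+(t-t_0)B)M_0^{1/2}$, a number $t>0$ is admissible exactly when all $t+q_j>0$. In that case, $h(t)=\sum_jt/(t+q_j)$. Because $\varepsilon<\|A\|$, the operator $Q$ is not positive semidefinite, so $\min q<0$. Thus $q$ satisfies the assumptions of Proposition 1, and $\kappa(q)=\kappa$.

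Define the linearly independent functionals $z_j(f)=\sqrt{c_j}\,\langle\xi_j,M_0^{1/2}f\rangle$. They satisfy $\sum_jz_j(f)^2=\langle f,Cf\rangle$. Partition the indices into finite blocks $J$, choose an orthogonal matrix $O_J$ for each block, and define $\psi_l\in\mathcal H$ by

$$\langle f,\psi_l\rangle=(O_J\,z_J(f))_l,\qquad l\in J \tag{B.24}$$

Then $\sum_l\psi_l\otimes\psi_l=C$. Give point $l$ probability $p_l=\|\psi_l\|^2/\operatorname{tr}C>0$ and set $\phi(l)=\psi_l/\sqrt{p_l}$. This model has covariance $C$, and $\|\phi(l)\|^2=\operatorname{tr}C$.

For any $z\in\mathbb R^J$, the element $f=M_0^{-1/2}\sum_{j\in J}z_j\xi_j/\sqrt{c_j}$ has $z_J(f)=z$. It vanishes at all points outside $J$ and satisfies $\langle f,Qf\rangle=\sum_{j\in J}q_jz_j^2$. By eq. (3.2), if $e(S)^2\le\varepsilon$, then $O_J\operatorname{diag}(q_J)O_J^{\mathrm T}$ is positive semidefinite on the coordinates $J\setminus S$. Hence, for every block,

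$$m(\varepsilon)\ge\operatorname{del}\big(O_J\operatorname{diag}(q_J)O_J^{\mathrm T}\big) \tag{B.25}$$

If $\kappa\ge\kappa_0(\delta)$, Proposition 1 provides a block $J$ and a matrix $O_J$ for which the right side is at least $(1-\delta)\kappa$. We take all other blocks to be singletons.■

**Proof B.6** (Corollary 1):

Since $d(\mu)\le n+T_n/\mu$, eq. (4.3) gives

$$\kappa\le\inf_{\mu>0}(1+\mu/\varepsilon)(n+T_n/\mu)=\big(\sqrt n+\sqrt{T_n/\varepsilon}\big)^2 \tag{B.26}$$

This is below $m+1$ whenever $\sqrt\varepsilon$ exceeds the right side of eq. (5.1). Theorem 3 then gives eq. (5.1), and hence the upper bound in eq. (5.2).

For the lower bound, fix $\tau>(\sqrt c-1)^2$ and an integer $L>\max(\tau,1)$. Take $\varepsilon=1$ and the spectrum with $n$ eigenvalues $L$ and $Ln$ eigenvalues $\tau/L$. Then $T_n=\tau n$ and

$$\frac\kappa n=\inf_{t>1-1/L}\Big[\frac t{t-1+1/L}+\frac{\tau t}{1+\tau(t-1)/L}\Big] \tag{B.27}$$

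The second term increases in $t$, and its value at $t=\sqrt L$ diverges as $L\to\infty$. For $t\le\sqrt L$, put $s=t+1/L>1$, so that $t\ge(1-1/L)s$. The bracket is then at least

$$\frac{1-1/L}{1+\tau/\sqrt L}\Big(\frac s{s-1}+\tau s\Big)\ge\frac{1-1/L}{1+\tau/\sqrt L}\,(1+\sqrt\tau)^2 \tag{B.28}$$

For a large fixed $L$, the ratio $\kappa/n$ is therefore a constant greater than $c$. For all large $n$, Theorem 4 gives a kernel with $m(1)>cn$. This kernel has $g_{\lfloor cn\rfloor}\ge1=\tau^{-1/2}\sqrt{T_n/n}$. Letting $\tau\downarrow(\sqrt c-1)^2$ completes the proof.■

**Proof B.7** (Corollary 2):

Each eigenvalue above $\varepsilon$ contributes more than $1$ to the sum in eq. (4.2). Thus $\kappa\ge n(\varepsilon)\to\infty$, and eq. (4.6) gives $m^*(\varepsilon)/\kappa\to1$.

**Part (i).** Fix $\alpha'\in(\alpha,1)$. By Potter's bounds (Bingham et al. 1987, Theorem 1.5.6), eq. (5.3) implies $n(x\mu)\le2x^{-\alpha'}n(\mu)$ for all $x\le1$ and all sufficiently small $\mu$. For $x\ge1$, we have $n(x\mu)\le n(\mu)$. Dominated convergence gives, as $\mu\to0$,

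$$\frac{d(\mu)}{n(\mu)}=\int_0^\infty\frac{n(x\mu)}{n(\mu)}\frac{\mathrm dx}{(1+x)^2}\ \to\ \int_0^\infty\frac{x^{-\alpha}\,\mathrm dx}{(1+x)^2}=\frac{\pi\alpha}{\sin(\pi\alpha)}=:I_\alpha \tag{B.29}$$

with $I_0=1$. By eq. (4.3) with $\mu=y\varepsilon$, for each fixed $y>0$,

$$\frac{h((1+1/y)/\varepsilon)}{n(\varepsilon)}=\frac{(1+y)\,d(y\varepsilon)}{n(\varepsilon)}\ \to\ I_\alpha(1+y)y^{-\alpha} \tag{B.30}$$

If $\alpha=0$, letting $y\to0$ gives $\kappa/n(\varepsilon)\to1$.

If $\alpha>0$, the limit in eq. (B.30) has a unique minimum, equal to $\Lambda_\alpha$, at $y^*=\alpha/(1-\alpha)$. Choose $0<y_1<y^*<y_2$. For small $\varepsilon$, the values of $h$ corresponding to $y_1$ and $y_2$ exceed the value corresponding to $y^*$. Since $h$ is convex in $1/t$, its infimum over all admissible $t$ then corresponds to some $y\in[y_1,y_2]$. Hence

$$(1+y_1)\,d(y_2\varepsilon)\le\kappa\le(1+y^*)\,d(y^*\varepsilon) \tag{B.31}$$

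Letting $\varepsilon\to0$ and then $y_1,y_2\to y^*$ gives $\kappa/n(\varepsilon)\to\Lambda_\alpha$.

To obtain a single kernel, take $A=C=\operatorname{diag}(\lambda_j)$ in Proof B.5. The functionals $z_j(f)=\sqrt{\lambda_j}f_j$ do not depend on $\varepsilon$, and $q_j=1/\lambda_j-1/\varepsilon$. We choose blocks inductively. After finitely many indices have been used, the remaining spectrum has a counting function asymptotic to $n(\varepsilon)$. The limit just proved and Proposition 1 then give an $\varepsilon_i<1/i$ and a new finite block for which the right side of eq. (B.25) is at least $(\Lambda_\alpha-1/i)\,n(\varepsilon_i)$. Indices that are never used form singleton blocks. The resulting model has the required limit superior.

**Part (ii).** One direction follows from part (i). For the other, let $\varepsilon\le\lambda_1/2$, so that every admissible $t$ exceeds $1/(2\varepsilon)$. Each eigenvalue in $(\varepsilon/2,\varepsilon]$ then contributes at least $1/3$ to eq. (4.2). Therefore

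$$\kappa\ge n(\varepsilon)+\big(n(\varepsilon/2)-n(\varepsilon)\big)/3 \tag{B.32}$$

If $m^*(\varepsilon)/n(\varepsilon)\to1$, it follows that $n(\varepsilon/2)/n(\varepsilon)\to1$. Iteration and monotonicity give eq. (5.3) with $\alpha=0$.■

**Proof B.8** (Corollary 3):

The bound $2d(\varepsilon)$ follows from Theorem 3 and eq. (4.3) with $\mu=\varepsilon$. Eq. (6.2) is eq. (5.1), where the infimum over $S$ is attained because the model is finite.

For sharpness, take $\lambda_j=j^{-2}$. Proof B.7 gives $\kappa\sim\pi n(\varepsilon)$ and $d(\varepsilon)\sim(\pi/2)\,n(\varepsilon)$. The vectors $\psi_l$ of the hard block in Proof B.5 have the finite Gram matrix $O_J\operatorname{diag}(\lambda_J)O_J^{\mathrm T}$. This matrix requires $(2-o(1))\,d(\varepsilon)$ landmarks, while its own degrees of freedom are at most $d(\varepsilon)$. The examples in Proof B.6 have finite spectra, so their vectors $\psi_l$ are the columns of matrices for which eq. (6.2) is asymptotically sharp.■

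**Proof B.9** (Corollary 4):

**Upper bound.** We have $A=b\otimes b\preceq C$, where $b=\int\phi\,\mathrm d\rho$. Let $\eta>0$, $t=(1+\eta)/\varepsilon$ and $M=I+tC$. Since $A\preceq C\preceq M/t$,

$$\langle b,M^{-1}b\rangle\le1/t<\varepsilon,\qquad\langle M^{-1}b,CM^{-1}b\rangle\le1/t^2 \tag{B.33}$$

So $Q+tC=M-(b\otimes b)/\varepsilon$ is coercive. The Sherman-Morrison formula gives

$$h(t)=d(1/t)+\frac{t\,\langle M^{-1}b,CM^{-1}b\rangle}{\varepsilon-\langle b,M^{-1}b\rangle}\le(1+\eta)\,d(\varepsilon)+\frac1\eta \tag{B.34}$$

We take $\eta=d(\varepsilon)^{-1/2}$ and apply Theorem 3.

**Lower bound.** For small $\eta>0$, let $\gamma=(1-\eta)/\varepsilon-1/\lambda_1>0$ and $q=(-\gamma,1/\lambda_2,\dots,1/\lambda_L)$. Since $\gamma\varepsilon\le1$, eq. (4.9) gives

$$W(q)\ge\sum_{j=2}^L\frac{\gamma\lambda_j}{1+\gamma\lambda_j}\ge\gamma\varepsilon\sum_{j=2}^L\frac{\lambda_j}{\lambda_j+\varepsilon} \tag{B.35}$$

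As $\eta\to0$ and $L$ exhausts the spectrum, the right side tends to a value strictly above the lower bound in eq. (6.3). Fix $\eta$ and $L$ for which it exceeds that bound. Let $O$ attain $W(q)$. Having a negative eigenvalue is an open condition, so after a small perturbation we may assume that all $O_{l1}\ne0$.

Let $\mathcal H$ be the $\ell_2$ space indexed by the spectrum, and put $z_j=\sqrt{\lambda_j}f_j$. For $l\le L$, give point $l$ probability $(1-\eta)O_{l1}^2$ and value

$$f(l)=\frac{\sum_{j\le L}O_{lj}z_j}{\sqrt{1-\eta}\,O_{l1}} \tag{B.36}$$

For each $j>L$, add two points with probability $\eta_j/2$ each and values $\pm z_j/\sqrt{\eta_j}$, where the $\eta_j>0$ sum to $\eta$. If there is no such $j$, add one point with probability $\eta$ and value $0$.

Then $\int f^2\mathrm d\rho=\sum_jz_j^2$, so the model has the prescribed spectrum. Also, $\int f\,\mathrm d\rho=\sqrt{1-\eta}\,z_1$. For $f$ supported on the first $L$ coordinates, it follows that $\langle f,Qf\rangle=\sum_{j\le L}q_jz_j^2$. As in eq. (B.25), $m(\varepsilon)\ge\operatorname{del}(O\operatorname{diag}(q)O^{\mathrm T})=W(q)$.■
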